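# Deep Boosting Guarantees without Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a margin bound for ensembles drawn from $p$ families of real-valued functions, with no assumption on their ranges or moments. As in the deep boosting theorem of Cortes, Mohri and Syed, its main term is a mixture-weighted average of the Rademacher complexities of the families. Here the complexities are measured on the sample, the leading constant is arbitrarily close to the optimal value 2, and the remainder is unchanged when any family is rescaled. For bounded families, the result implies the original theorem with a remainder of smaller order, and it can tend to zero when the original bound is vacuous. We also prove lower bounds. They determine, up to universal constants, the best guarantee that follows from the weighted complexity alone, whether empirical or expected.

## 1. Introduction

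Boosting builds a classifier as a weighted combination of base hypotheses, and its generalization is commonly explained by the margins of the training points (Schapire et al., 1997; Koltchinskii & Panchenko, 2002). The classical bounds charge each hypothesis the complexity of the whole base set. Cortes, Mohri & Syed (2014) showed that much less is needed when that set is a union of families $H_1,\dots,H_p$. Their Theorem 1 states that, for a fixed margin $\rho$ and with probability at least $1-\delta$, every convex ensemble $f=\sum_t\alpha_th_t$ with $h_t\in H_{k_t}$ satisfies

$$R(f)\le \widehat R_{S,\rho}(f)+\frac4\rho\sum_t\alpha_t\mathfrak R_m(H_{k_t})+O\Bigg(\sqrt{\frac{\log p}{\rho^2m}\log\frac{\rho^2m}{\log p}}+\sqrt{\frac{\log\frac2\delta}{m}}\Bigg).\tag{1}$$

The remainder in (1) hides the range of the hypotheses. The theorem is stated for arbitrary real values, but its proof uses Hoeffding's inequality and needs values in $[-1,1]$, as assumed for the DeepBoost algorithm. Without that assumption, (1) is false (Section 3). For a range $[-M,M]$, the margin in the remainder becomes $\rho/M$.

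This affects the most natural real-valued families. Monomials and polynomial kernels on unbounded inputs have $M=\infty$. The unit ball of a bounded kernel has complexity at most $M/\sqrt m$, so the weighted term is never of larger order than the remainder. Yet for a single family, the bound of Koltchinskii & Panchenko (2002) needs no range at all. Is there a mixture-weighted guarantee of the same generality? If so, what is the price of using $p$ families?

We answer both questions. The later versions of (1) that we know of keep a remainder of the same form. They cover multi-class classification (Kuznetsov et al., 2014), kernels (Cortes et al., 2015), structured prediction (Cortes et al., 2016) and neural networks (Cortes et al., 2017). The closest range-free result is that of Maurer et al. (2014). It bounds the complexity of a union by the largest complexity plus the largest Euclidean radius times $O(\sqrt{\log p})$. That controls a hypothesis set fixed in advance, whereas our penalties are computed from the sample.

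Another line of work obtains tight margin bounds for a single set of binary classifiers (Grønlund et al., 2019; Høgsgaard & Larsen, 2025; Larsen & Schalburg, 2025; Høgsgaard, 2026). In their own setting, those bounds remain sharper than ours when the empirical margin error is small. They address neither mixture-weighted complexities nor unbounded hypotheses.

Section 2 presents our guarantees, Section 3 the lower bounds, and Section 4 the consequences for DeepBoost. The proofs are in the appendix.

## 2. Range-free learning guarantees for ensembles with multiple hypothesis sets

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be drawn i.i.d. from a distribution $\mathcal D$ over $\mathcal X\times\{-1,+1\}$, with $m\ge2$. We write $R(f)=\Pr_{\mathcal D}[yf(x)\le0]$, and $\widehat R_{S,\rho}(f)$ for the fraction of $S$ with $yf(x)\le\rho$. The usual measurability conventions apply, $0\cdot\infty=0$, and $c,C$ denote positive universal constants.

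Let $H_1,\dots,H_p$ be symmetric families of real-valued functions, that is $H_k=-H_k$. Other families are handled by passing to $H_k\cup-H_k$. We only require the envelope $F_k(x)=\sup_{h\in H_k}|h(x)|$ to be finite at each point. With $\sigma_i$ independent uniform signs, define

$$\widehat{\mathfrak R}_S(H_k)=\frac1m\mathop{\rm E}_\sigma\sup_{h\in H_k}\sum_{i=1}^m\sigma_ih(x_i),\qquad \widehat v_k=\sup_{h\in H_k}\Big(\frac1m\sum_{i=1}^mh(x_i)^2\Big)^{1/2},$$

and $\mathfrak R_m(H_k)=\mathrm E_S\,\widehat{\mathfrak R}_S(H_k)$.

An ensemble is a finite sum $f=\sum_t\alpha_th_t$ with $\alpha_t\ge0$ and $h_t\in H_{k_t}$. It is convex if $\sum_t\alpha_t=1$. Given $\rho>0$, let

$$a_k=\frac1\rho\sum_{t:k_t=k}\alpha_t,\qquad \widehat B=\sum_ka_k\widehat{\mathfrak R}_S(H_k),\qquad B=\sum_ka_k\mathfrak R_m(H_k).$$

The complexity term of (1) is thus $4B$. Our remainder uses two effective numbers of families, the second relative to thresholds $\tau\in[0,\infty]^p$:

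- $d$ is the least integer $d\ge1$ such that $\sum_{k\notin J}a_k\widehat v_k\le\sqrt d$ for some $J\subseteq[p]$ with $|J|\le d$;
- $s$ is the least integer $s\ge1$ such that $\sum_k\min(1,a_k\tau_k)\le s$.

For a nonempty ensemble, neither exceeds the number of families used. Finally, let

$$L(j)=j\log\frac{ep}j,\qquad \epsilon(\tau)=\Pr_x\big[F_k(x)>\tau_k\text{ for some }k\big].$$

On $[1,p]$, the function $L$ is increasing and $j\le L(j)\le p$.

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$, depending only on $\eta$, such that the following holds. For any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all ensembles $f$, all $\rho>0$ and all $\tau\in[0,\infty]^p$,*

$$R(f)\le\widehat R_{S,\rho}(f)+\frac{2+\eta}\rho\sum_t\alpha_t\widehat{\mathfrak R}_S(H_{k_t})+C_\eta\Bigg[\sqrt{\frac{L(d)+\log\frac1\delta}m}+\frac{L(s)}m\Bigg]+\epsilon(\tau).$$

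The last term vanishes for $\tau_k=\sup_xF_k(x)$, even when this supremum is infinite. The ranges then enter only through $L(s)/m$, which never exceeds $p/m$. The next corollary spells out three choices of $\tau$. It uses the increasing function

$$\psi(b)=b\sqrt{\log\Big(e+\frac p{mb^2}\Big)},\qquad\psi(0)=0.$$

**Corollary 2.** *Each of the following statements holds with probability at least $1-\delta$.*

*(a) If the families take values in $[-1,1]$, then for all convex $f$ and $\rho\in(0,1]$, with $q=\min(p,\lceil\rho^{-2}\rceil)$,*

$$R(f)\le\widehat R_{S,\rho}(f)+3\widehat B+C\sqrt{\frac{L(q)+\log\frac1\delta}m}.$$

*(b) For all $f$ and $\rho$,*

$$R(f)\le\widehat R_{S,\rho}(f)+C\Bigg[\psi(\widehat B)+\frac pm+\sqrt{\frac{\log\frac{ep}\delta}m}\Bigg].$$

*(c) Let $\widehat\epsilon$ be the fraction of the indices $i>m/2$ such that $F_k(x_i)^2\log(ep)>\sup_{h\in H_k}\sum_{j\le m/2}h(x_j)^2$ for some $k$. For all $f$ and $\rho$,*

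$$R(f)\le\widehat R_{S,\rho}(f)+3\widehat B+C\sqrt{\frac{L(d)+\log\frac1\delta}m}+\widehat\epsilon.$$

In (c), everything on the right is computed from the sample and the dependence on $p$ is logarithmic. A point contributes to $\widehat\epsilon$ only if some hypothesis is larger there, by a factor of about $\sqrt{m/\log p}$, than the root mean square of its family on the first half of $S$.

Part (a) contains (1). For $[-1,1]$-valued families, symmetric or not, and fixed $\rho$, it implies that with probability at least $1-\delta$ all convex ensembles satisfy

$$R(f)\le\widehat R_{S,\rho}(f)+\frac3\rho\sum_t\alpha_t\mathfrak R_m(H_{k_t})+\frac C\rho\sqrt{\frac{\log(ep)}m}+\sqrt{\frac{\log\frac1\delta}{2m}}.\tag{2}$$

Inequality (2) by itself needs only standard tools, and Theorem 1 can gain much more. For the bounded instance of Theorem 4(b) below with $j=p=\sqrt m$, the normalized margin is $1/(2p)$. The remainder of (1) then exceeds one, while (a) bounds the whole gap by $O(m^{-1/4})$. These comparisons concern orders of magnitude, since we have not optimized $C$ or $C_\eta$.

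There is also a range-free guarantee in terms of the expected complexities used in (1).

**Theorem 3.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all ensembles $f$ and all $\rho>0$,*

$$R(f)\le\widehat R_{S,\rho}(f)+C\Bigg[\psi(B)+\sqrt{\frac{Bp}m}+\sqrt{\frac{\log\frac{ep}\delta}m}\Bigg].$$

Theorem 1 cannot be obtained by the usual exchange of expected complexities for empirical ones. Without a range, $\widehat{\mathfrak R}_S(H_k)$ may be zero while $\mathfrak R_m(H_k)$ is infinite. Our main tool is instead a deletion lemma (Lemma 5). When a set of points is split at random into training and test points, deleting $O(1)$ test points on average brings the unnormalized complexity of the whole set within a factor close to 2 of that of the training part. The deleted set also has a short description, so all its possible values can be treated as fixed families.

Several ingredients come from earlier work:

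- Discarding points of a double sample appears in the luckiness framework of Shawe-Taylor et al. (1998). Our encoding is in the spirit of Kleitman & Winston (1982).
- The fractional subadditivity of Rademacher averages is known (see Feldman & Vondrák, 2015).
- Lemma 6, which keeps the dependence on $\delta$ additive, is the density argument of Göös et al. (2016); see also Coretti et al. (2018).
- The separation of large and small weights behind $d$ follows Koltchinskii & Panchenko (2005). The treatment of the small weights adapts Maurer et al. (2014).

## 3. Lower bounds

We first show that (1) needs boundedness. Let $x$ be uniform on $[p]$ with $p=m^2$, let $y=1$, and let $H_k=\{\pm h_k\}$ with $h_k=2m1_{\{k\}}$. Then $\mathfrak R_m(H_k)\le2/m$. The convex ensemble $f=\frac1m\sum_ih_{x_i}$ has $\widehat R_{S,1}(f)=0$ and $R(f)\ge1-1/m$, while the right-hand side of (1) at $\rho=1$ tends to zero.

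To describe the best possible guarantee, define

$$\widehat\Gamma(b)=\sup_{\mathcal D,H_1,\dots,H_p}\ \mathop{\rm E}_S\ \sup_{f,\rho:\ \widehat B\le b}\big[R(f)-\widehat R_{S,\rho}(f)\big],$$

where the families are symmetric. Define $\Gamma(b)$ in the same way with the constraint $B\le b$.

**Theorem 4.** *Let $p\ge2$.*

*(a) For $2/\sqrt m\le b\le1$, up to universal constant factors,*

$$\widehat\Gamma(b)\asymp\min\Big(1,\ \psi(b)+\frac pm\Big),\qquad\Gamma(b)\asymp\min\Big(1,\ \psi(b)+\sqrt{\frac{bp}m}\Big).$$

*(b) For every $j\in[p]$, there are a distribution, families, and a sample-dependent pair $(f,\rho)$ using at most $j$ families, with $B,\widehat B\le2\sqrt{j/m}$ and*

$$\mathrm E\big[R(f)-\widehat R_{S,\rho}(f)\big]\ge c\min\big(1,\sqrt{L(j)/m}\big).$$

*(c) For every integer $j\in[2,p]$, there is such an instance using at most $j$ families, with $\widehat B\le2/\sqrt m$, $d=1$, $\widehat R_{S,\rho}(f)=0$ and $\mathrm E[R(f)]\ge c\min(1,L(j)/m)$.*

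*(d) Theorem 1 fails if $2+\eta$ is replaced by a constant smaller than 2.*

Parts (b) and (c) show that both terms in the bracket of Theorem 1 are needed, including their logarithms. Part (a) shows that Corollary 2(b) and Theorem 3 are optimal. The constructions adapt the classical random-label and unseen-point arguments of VC theory.

## 4. Consequences for the algorithm

By monotonicity, $\psi(b)\le(b+m^{-1/2})\sqrt{\log(e+p)}$. Corollary 2(b) therefore bounds the error by the margin error, a multiple of $\widehat B$, and terms free of $\boldsymbol\alpha$ and $\rho$. With a convex surrogate $\Phi$, this leads to

$$\min_{\boldsymbol\alpha\ge0}\ \frac1m\sum_{i=1}^m\Phi\Big(1-y_i\sum_t\alpha_th_t(x_i)\Big)+\lambda\sum_t\alpha_t\widehat{\mathfrak R}_S(H_{k_t}).$$

This is the DeepBoost objective with empirical complexities and without its second parameter $\beta$, which came from the constraint $\sum_t\alpha_t\le1/\rho$.

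Since $\widehat B$ and $d$ do not change when a family is rescaled and its weights are adjusted accordingly, the families may be normalized using the training sample. Corollary 2 thus covers $L_1$-regularized classifiers whose features are divided by their empirical norms. It also covers combinations of kernels normalized by their empirical traces. Neither case requires any condition on the input distribution.

## 5. Conclusion

We showed that a mixture-weighted margin bound holds for real-valued families with no range or moment assumption, and can be evaluated entirely on the sample. We also determined the optimal order of the guarantee as a function of the weighted complexity, the number of families and the sample size. It remains open to obtain small explicit constants in the remainder, and to make the term in $L(d)$ decrease with the empirical margin error.

## A. Proof of Theorem 1

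Let $\varphi(t)=\min(1,\max(0,1-t))$, which is 1-Lipschitz with values in $[0,1]$. We prove every upper bound for the quantity

$$\Delta(f,\rho)=\mathop{\rm E}_{\mathcal D}\varphi\Big(\frac{yf(x)}\rho\Big)-\frac1m\sum_{i=1}^m\varphi\Big(\frac{y_if(x_i)}\rho\Big)\ \ge\ R(f)-\widehat R_{S,\rho}(f).$$

Replacing $H_k$ by its convex hull changes neither its complexities, nor $\widehat v_k$, nor $F_k$. We do so, and write $f/\rho=\sum_ka_kf_k$ with $f_k\in H_k$. The value of $C_\eta$ may change from line to line. We use three standard facts.

**(F1) Contraction** (Meir & Zhang, 2003). For any set of pairs $(u,b)\in\mathbb R^n\times\mathbb R$,
$$\mathrm E\sup\Big[\sum_i\sigma_i\varphi(u_i)-b\Big]\le\mathrm E\sup\big[\langle\sigma,u\rangle-b\big].$$

**(F2) Rademacher suprema** (Boucheron et al., 2013, Theorem 6.10). If $Z=\sup_{u\in K}\langle\sigma,u\rangle$ and $D=\sup_{u\in K}\|u\|_2$, then $\Pr[Z>\mathrm EZ+tD]\le e^{-t^2/8}$ for $t\ge0$.

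**(F3) Bounded differences** (Boucheron et al., 2013). If changing one of $n$ independent arguments changes $Y$ by at most $b$, then $\operatorname{Var}Y\le nb^2/4$ and $\Pr[Y>\mathrm EY+t]\le e^{-2t^2/(nb^2)}$.

### A.1. Deleting test points

Let $N$ be a finite set, and write $w(A)=\sum_{i\in A}w_i$. Call a nondecreasing function $\Lambda:2^N\to[0,\infty)$ *fractionally subadditive* if, for every $A\subseteq N$, there is $w\in[0,\infty)^A$ with $w(A)=\Lambda(A)$ and $w(A')\le\Lambda(A')$ for all $A'\subseteq A$.

For a nonempty compact $K\subset\mathbb R^N$, both of the following functions have this property:

$$\Lambda_K(A)=\mathrm E\max_{u\in K}\sum_{i\in A}\sigma_iu_i,\qquad V_K(A)=\max_{u\in K}\sum_{i\in A}u_i^2.$$

For $V_K$, take $w_i=u_i^2$ at a maximizer. The function $\Lambda_K$ is nondecreasing by Jensen's inequality. For it, take $w_i=\mathrm E[\sigma_iu_i^\sigma]$, where $u^\sigma$ is a maximizer for $A$. The two required relations are immediate, and $w_i\ge\Lambda_K(A)-\Lambda_K(A\setminus\{i\})\ge0$.

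For $\sigma\in\{\pm1\}^N$, let $P=\{i:\sigma_i=+1\}$. These will be the training points.

**Lemma 5.** *Let $\Lambda$ be fractionally subadditive, $\gamma\in(0,\frac12)$ and $\theta=\frac12-\gamma$. There is a map $\sigma\mapsto Q\subseteq N$ such that:*

1. *$\Lambda\big(N\setminus(Q\setminus P)\big)\le\Lambda(P)/\theta$ for every $\sigma$;*
2. *for each $t\ge0$, the pair $(Q,\sigma_Q)$ takes at most $2^te^{-2\gamma^2t}$ values with $|Q|=t$.*

*Proof.* For every $A\subseteq N$, fix a vector $w$ as in the definition, and an ordering of $A$ by nonincreasing $w_i$. Call a prefix $\Pi$ of this ordering *sparse* if $|\Pi\cap P|<\theta|\Pi|$.

Start with $A=N$ and $Q=\emptyset$. While $\Lambda(A)>\Lambda(P)/\theta$, take the shortest sparse prefix $\Pi$ of $A$, add $\Pi$ to $Q$, and remove $\Pi\setminus P$ from $A$. Throughout, $A=N\setminus(Q\setminus P)$, so $P\subseteq A$.

A sparse prefix exists at each round. Indeed, $w$ is a nonnegative combination of indicators of prefixes. If none were sparse, we would have $\Lambda(P)\ge w(P)\ge\theta w(A)=\theta\Lambda(A)$. Each round removes at least one point, so the procedure stops, and claim 1 follows.

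Record the signs of the points in the order in which they first enter $Q$. This gives a string of length $|Q|$. At any round, the $j$ points of $\Pi$ that were already in $Q$ belong to $P$. The number of new plus signs is therefore less than $\theta|\Pi|-j\le\theta(|\Pi|-j)$. Hence a recorded string of length $t$ has at most $\theta t$ plus signs. By Hoeffding's inequality, there are at most $2^te^{-2\gamma^2t}$ such strings.

The string determines $(Q,\sigma_Q)$. To decode it, scan the current set $A$ in its fixed order, reading a new symbol at each point not seen before. End the round at the first sparse prefix, and update $A$ and $Q$. Every round reads at least one symbol, so the procedure ends exactly when the string is exhausted. This proves claim 2. ∎

### A.2. Conditioning on a rare event

**Lemma 6.** *Let $\sigma$ be uniform on $\{\pm1\}^n$, let $\Pr[E]\ge\delta>0$, and let $\kappa>0$. There are $J_0\subseteq[n]$ with $|J_0|\le\kappa^{-1}\log\frac1\delta$ and $\xi\in\{\pm1\}^{J_0}$ such that $\Pr[E\mid\sigma_{J_0}=\xi]\ge\delta$ and, for $E'=E\cap\{\sigma_{J_0}=\xi\}$,*

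$$\Pr[\sigma_Q=\zeta\mid E']\le(e^\kappa/2)^{|Q|}\quad\text{for all }Q\subseteq[n]\setminus J_0,\ \zeta\in\{\pm1\}^Q.$$

*Proof.* Choose $(J_0,\xi)$ maximizing $e^{-\kappa|J_0|}\Pr[E\mid\sigma_{J_0}=\xi]$. The empty set shows that the maximum is at least $\delta$, which gives the first two claims. By Bayes' rule and maximality,

$$\Pr[\sigma_Q=\zeta\mid E']=2^{-|Q|}\,\frac{\Pr[E\mid\sigma_{J_0}=\xi,\ \sigma_Q=\zeta]}{\Pr[E\mid\sigma_{J_0}=\xi]}\le2^{-|Q|}e^{\kappa|Q|}.\qquad∎$$

### A.3. Ensembles of fixed sets

Let $n\le2m$, and let $(K_\omega)_{\omega\in\Omega}$ be finitely many nonempty symmetric compact subsets of $\mathbb R^n$. Put

$$Z_\omega=\max_{u\in K_\omega}\langle\sigma,u\rangle\ge0,\qquad\Lambda_\omega=\mathrm EZ_\omega,\qquad D_\omega=\max_{u\in K_\omega}\|u\|_2.$$

Let $\ell_\omega\ge0$ satisfy $\sum_\omega e^{-\ell_\omega}\le p$. For $d\in[p]$, call $a\in[0,\infty)^\Omega$ *$d$-admissible* if $\sum_{\omega\notin J}a_\omega D_\omega\le2\sqrt{md}$ for some $J$ with $|J|\le d$. Let $\ell^*(a,d)$ be the largest sum of the $\ell_\omega$ over at most $d$ indices in the support of $a$.

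**Lemma 7.** *Let $\gamma\in(0,1]$. With probability at least $1-\delta$, for all $d\in[p]$, all $d$-admissible $a$ and all $u\in\sum_\omega a_\omega K_\omega$,*

$$\sum_i\sigma_i\varphi(u_i)\le(1+\gamma)\sum_\omega a_\omega\Lambda_\omega+\frac C\gamma\sqrt{m\big(L(d)+\ell^*(a,d)+\log\tfrac1\delta\big)}.$$

*Proof.* Discard the sets equal to $\{0\}$, so that $\Lambda_\omega,D_\omega>0$. A *type* consists of $d\in[p]$, a set $G\subseteq\Omega$, and integers $j_\omega\ge1$ for $\omega\in G$. For a given type, put

$$\lambda=\sqrt{m/d},\qquad|j|=\sum_{\omega\in G}j_\omega,\qquad t_\omega=\sqrt{8\big(\ell_\omega+\log(p/d)\big)}.$$

Say that $a$ fits the type if $a_\omega\Lambda_\omega\le\lambda j_\omega$ on $G$ and $a_\omega D_\omega\le2\lambda$ off $G$. Let $Y$ be the supremum, over such $a$ and over $u\in\sum_\omega a_\omega K_\omega$, of

$$\sum_i\sigma_i\varphi(u_i)-\lambda|j|-\sum_{\omega\notin G}a_\omega(\Lambda_\omega+t_\omega D_\omega).$$

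By (F1),

$$\mathrm EY\le\sum_{\omega\in G}\lambda j_\omega\,\mathrm E\Big[\frac{Z_\omega}{\Lambda_\omega}-1\Big]+2\lambda\sum_{\omega\notin G}\mathrm E\Big(\frac{Z_\omega-\Lambda_\omega}{D_\omega}-t_\omega\Big)_+.$$

The first sum is zero. By (F2), each expectation in the second is at most $\sqrt{2\pi}\,e^{-t_\omega^2/8}=\sqrt{2\pi}\,e^{-\ell_\omega}d/p$. Hence $\mathrm EY\le6\sqrt{md}$.

Give the type the weight

$$\nu=(2e)^{-d}\prod_{\omega\in G}\frac dp\,e^{-\ell_\omega}2^{-j_\omega}.$$

These weights sum to at most one, since $\prod_\omega(1+\frac dpe^{-\ell_\omega})\le e^d$. Flipping one sign changes $Y$ by at most 2. By (F3) and a union bound, with probability at least $1-\delta$, every type satisfies

$$Y\le6\sqrt{md}+2\sqrt{m\log\tfrac1{\nu\delta}}.\tag{3}$$

Now let $a$ be $d$-admissible, with witness $J$ contained in its support. Take

$$G=J\cup\{\omega:a_\omega D_\omega>2\lambda\},\qquad j_\omega=\lceil a_\omega\Lambda_\omega/\lambda\rceil.$$

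Then $a$ fits this type and $|G|\le2d$. Consequently,

$$\lambda|j|\le\sum_{\omega\in G}a_\omega\Lambda_\omega+2\sqrt{md},\qquad\log\tfrac1\nu\le2L(d)+2\ell^*(a,d)+|j|.$$

The contribution of $|j|$ to (3) is at most $2\sqrt{m|j|}\le\gamma\lambda|j|+\sqrt{md}/\gamma$.

Finally, the numbers $b_\omega=a_\omega D_\omega/(2\lambda)$, for $\omega\notin G$, lie in $[0,1]$ and sum to at most $d$. Thus $\sum b_\omega\ell_\omega\le\ell^*(a,d)$, and the Cauchy–Schwarz inequality gives

$$\sum_{\omega\notin G}a_\omega t_\omega D_\omega=2\lambda\sum_{\omega\notin G}b_\omega t_\omega\le2\sqrt{8m\big(\ell^*(a,d)+L(d)\big)}.$$

Substituting these estimates in (3) and in the definition of $Y$ proves the lemma. ∎

### A.4. A random split of $2m$ points

Fix $2m$ labeled points, and let $K_k$ be the closure of $\{(y_ih(x_i))_{i\le2m}:h\in H_k\}$. Abbreviate $\Lambda_k=\Lambda_{K_k}$ and $V_k=V_{K_k}$. Let $O_\tau$ be the set of indices $i$ with $F_k(x_i)>\tau_k$ for some $k$.

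**Lemma 8.** *With probability at least $1-\delta$ over $\sigma\in\{\pm1\}^{2m}$, the following holds. Let $a\in[0,\infty)^p$, $\tau\in[0,\infty]^p$ and $d,s\in[p]$ satisfy*

$$\sum_{k\notin J}a_k\sqrt{V_k(P)}\le\sqrt{md}\ \text{ for some $J$ with }|J|\le d,\qquad\sum_k\min(1,a_k\tau_k)\le s.$$

*Then every $u\in\sum_ka_kK_k$ satisfies*

$$\sum_{i\notin P\cup O_\tau}\varphi(u_i)-\sum_{i\in P}\varphi(u_i)\le(2+\eta)\sum_ka_k\Lambda_k(P)+C_\eta\Big[\sqrt{m\big(L(d)+\log\tfrac1\delta\big)}+L(s)\Big].\tag{4}$$

*Proof.* The left-hand side is at most $2m$, so we may assume $\log\frac1\delta\le m$. We show that every event $E$ with $\Pr[E]\ge\delta$ contains a sign vector for which the conclusion holds, with a constant independent of $E$. The set where the conclusion fails must then have probability less than $\delta$.

Put $\gamma=\eta/8$, $\theta=\frac12-\gamma$ and $\kappa=\gamma^2$. Then $\theta\ge\frac14$ and $(1+\gamma)/\theta\le2+\eta$. Take $J_0,\xi,E'$ from Lemma 6, and let $N=[2m]\setminus J_0$.

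*The deleted sets.* For each $k$, apply Lemma 5 on $N$ to $\Lambda_k$ and to $V_k$, obtaining sets $Q_k$ and $Q_k'$. Let $I_k=(Q_k\cup Q_k')\setminus P$ and $n_k=|Q_k|+|Q_k'|$. By monotonicity,

$$\Lambda_k(N\setminus I_k)\le\Lambda_k(P)/\theta,\qquad V_k(N\setminus I_k)\le4V_k(P).\tag{5}$$

Lemmas 5 and 6 give

$$\Pr\big[|Q_k|=t\mid E'\big]\le2^te^{-2\kappa t}(e^\kappa/2)^t=e^{-\kappa t},$$

and likewise for $Q_k'$. By Cauchy–Schwarz, $\mathrm E[e^{\kappa n_k/4}\mid E']\le C_0$, where $C_0=(1-e^{-\kappa/2})^{-1}$.

By Markov's inequality, $\sum_ke^{\kappa n_k/4}\le2C_0p$ with conditional probability at least $\frac12$. In that case, Jensen's inequality bounds the sum of the $j$ largest $n_k$ by $\frac4\kappa j\log(2C_0p/j)$. Therefore

$$\sum_kb_kn_k\le C_\eta L(j)\quad\text{for all }j\in[p]\text{ and }b\in[0,1]^p\text{ with }\sum_kb_k\le j.\tag{6}$$

*The fixed sets.* Let $\Omega$ be the set of all values taken by $\omega_k=(k,Q_k,\sigma_{Q_k},Q_k',\sigma_{Q_k'})$ as $k$ and $\sigma_N$ vary. Each $\omega\in\Omega$ determines $k$, $I_k$ and $n_k$. Let $K_\omega\subset\mathbb R^N$ be obtained from $K_k$ by restricting to $N$ and setting the coordinates in $I_k$ to zero. Let $\ell_\omega=2n_k+1$. By claim 2 of Lemma 5,

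$$\sum_\omega e^{-\ell_\omega}\le\frac pe\Big(\sum_{t\ge0}2^te^{-2t}\Big)^2\le p.$$

This collection does not depend on $\sigma_N$. Apply Lemma 7 to it, with the signs $-\sigma_N$ and confidence parameter $\delta/4$. Given $\sigma_{J_0}=\xi$, the vector $\sigma_N$ is uniform and $E'$ has probability at least $\delta$. So the conclusion of Lemma 7 fails with probability at most $\frac14$ given $E'$. Hence some $\sigma\in E'$ satisfies both that conclusion and (6). Fix such a $\sigma$.

*The comparison.* Write $u=\sum_ka_ku^k$ with $u^k\in K_k$, and put $\tilde u=\sum_ka_ku^k1_{N\setminus I_k}$. Then $\tilde u_i=u_i$ for $i\in N\cap P$. For $i\in N\setminus O_\tau$,

$$|\varphi(u_i)-\varphi(\tilde u_i)|\le\sum_{k:\,i\in I_k}\min(1,a_k\tau_k).$$

Since $0\le\varphi\le1$, the left-hand side of (4) is at most

$$|J_0|+\sum_kn_k\min(1,a_k\tau_k)-\sum_{i\in N}\sigma_i\varphi(\tilde u_i).$$

The first term is at most $\kappa^{-1}\sqrt{m\log(1/\delta)}$. The second is at most $C_\eta L(s)$, by (6).

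For the third, place the weight $a_k$ on $\omega_k$. By (5), these weights are $d$-admissible and $\sum_ka_k\Lambda_{\omega_k}\le\theta^{-1}\sum_ka_k\Lambda_k(P)$. By (6), $\ell^*(a,d)\le C_\eta L(d)$. The conclusion of Lemma 7 now gives (4). ∎

### A.5. Symmetrization

Draw $z_1,\dots,z_{2m},z_1',\dots,z_{2m}'$ i.i.d. from $\mathcal D$, let $S=(z_1,\dots,z_m)$, and draw $\sigma\in\{\pm1\}^{2m}$ independently. Form a sequence $U$ of $2m$ points by filling the positions in $P$ with $z_1,z_2,\dots$ and the other positions with $z_1',z_2',\dots$. Given $\sigma$, the law of $U$ is $\mathcal D^{2m}$, so $U$ is independent of $\sigma$. The conclusion of Lemma 8 for $U$, with parameter $\delta/3$, thus fails with probability at most $\delta/3$.

Call $S$ *bad* if some $(f,\rho,\tau)$ violates the inequality of Theorem 1, with $\Delta(f,\rho)$ in place of $R(f)-\widehat R_{S,\rho}(f)$. Fix a bad $S$ and such a triple, and let

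$$g(x,y)=\varphi\big(yf(x)/\rho\big)\,1_{\{F_k(x)\le\tau_k\text{ for all }k\}}.$$

We have $|P|\le m$ with probability at least $\frac12$. Independently, by Chebyshev's inequality, $\sum_{j\le m}g(z_j')\ge m\mathrm Eg-\sqrt m$ with probability at least $\frac34$.

Suppose that both events occur. The points in positions $P$ then form a subsample of $S$, so

$$\Lambda_k(P)\le m\widehat{\mathfrak R}_S(H_k),\qquad V_k(P)\le m\widehat v_k^2.$$

In particular, the numbers $d$ and $s$ of Theorem 1 satisfy the hypotheses of Lemma 8.

The other positions contain $z_1',\dots,z_m'$. For the vector $u$ of values of $yf(x)/\rho$ on $U$, the left-hand side of (4) is therefore at least $m\big(\Delta(f,\rho)-\epsilon(\tau)\big)-\sqrt m$. Since $L(d)\ge1$, this contradicts (4) once the constant of Theorem 1 is large enough in terms of that of Lemma 8.

Hence $\frac38\Pr[S\text{ is bad}]\le\delta/3$, which proves the theorem. ∎

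## B. Proofs of the other upper bounds

We need two more published results.

**(F4) Khintchine's inequality** (Szarek, 1976). For all $u\in\mathbb R^n$, $\|u\|_2\le\sqrt2\,\mathrm E|\langle\sigma,u\rangle|$.

**(F5) Control by two points** (Talagrand, 1995, Theorem 3.1.1). For a set $A$ in a product probability space, let $\operatorname{dist}(z,A)=\min_{z',z''\in A}|\{i:z_i\notin\{z_i',z_i''\}\}|$. Then $\Pr[\operatorname{dist}(z,A)\ge t]\le2^{-t}\Pr[A]^{-2}$.

We also use the following inequality, valid for $b\ge0$ and $1\le d\le\min(p,1+8mb^2)$:

$$\sqrt{L(d)/m}\le C\Big(\psi(b)+\sqrt{\log(ep)/m}\Big).\tag{7}$$

Indeed, $L(d)\le9\log(ep)$ if $mb^2\le1$, and $L(d)\le mb^2$ if $mb^2\ge p$. In between, $L(d)\le9mb^2\log\frac{ep}{mb^2}$.

### B.1. Proof of Corollary 2 and of inequality (2)

Take $\eta=1$. Since $\Delta\le1$, a term $L(j)/m$ can always be replaced by $\sqrt{L(j)/m}$.

(a) Take $\tau_k=1$. Then $\epsilon(\tau)=0$. Since $\sum_ka_k=1/\rho$, we have $d,s\le q$.

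(b) Take $\tau_k=\infty$, so that $\epsilon(\tau)=0$ and $L(s)\le p$. By (F4) and symmetry, $\sum_ka_k\widehat v_k\le\sqrt{2m}\,\widehat B$. Thus $d\le1+2m\widehat B^2$, and (7) applies.

(c) Take $\tau_k^2=\sup_{h\in H_k}\sum_{j\le m/2}h(x_j)^2/\log(ep)$. Conditionally on the first half of $S$, (F3) gives $\epsilon(\tau)\le\widehat\epsilon+\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta/2$.

Since $\tau_k\le\widehat v_k\sqrt{m/\log(ep)}$, we have $s\le2d+\sqrt{md/\log(ep)}$. If $s\le d$, then $L(s)\le L(d)$. Otherwise,
$$L(s)\le s\log(ep/d)\le2L(d)+\sqrt{mL(d)}.$$
Theorem 1 with parameter $\delta/2$ completes the proof of (c).

For (2), we may assume $\rho\le1$, since otherwise $\widehat R_{S,\rho}(f)=1$. Integrating (F2) gives
$$\widehat{\mathfrak R}_S(H_k\cup-H_k)\le\widehat{\mathfrak R}_S(H_k)+6\widehat v_k/\sqrt m.$$
By (F3) and a union bound, with probability at least $\frac34$, all $k$ satisfy $\widehat{\mathfrak R}_S(H_k)\le\mathfrak R_m(H_k)+\sqrt{2\log(4p)/m}$.

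Let $Y=\sup_f[\Delta(f,\rho)-3B]$, the supremum being over convex ensembles. Part (a) for the symmetrized families, with $\delta=\frac14$, shows that $Y\le\frac C\rho\sqrt{\log(ep)/m}$ with probability at least $\frac12$. Changing one point changes $Y$ by at most $1/m$. The variance bound in (F3) gives the same estimate for $\mathrm EY$, with a larger $C$. The tail bound in (F3) then gives (2). ∎

### B.2. Proof of Theorem 3

Let $r_k=\mathfrak R_m(H_k)$. We may assume $0<r_k<\infty$. Indeed, if $r_k=0$ then $F_k=0$ almost surely, and ensembles using a family with $r_k=\infty$ have $B=\infty$.

Define $K_k$ and $\Lambda_k$ as in A.4, now on the $m$ points of $S$. Let $I_k$ be a smallest set with $\Lambda_k([m]\setminus I_k)\le4mr_k$, and let $n_k=|I_k|$. The set $A$ of samples with $\Lambda_k([m])\le2mr_k$ has probability at least $\frac12$. Since $\Lambda_k$ is monotone and subadditive, $n_k\le\operatorname{dist}(S,A)$. By (F5), $\mathrm E(1+n_k)^2\le C$.

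Let $X_{k,i}=F_k(x_i)/(mr_k)$ and $X_k=\max_iX_{k,i}$. Since $F_k(x_i)=\Lambda_k(\{i\})\le\Lambda_k([m])$, we have $\mathrm EX_k\le1$ and so $\Pr[X_k\le2]\ge\frac12$. Restricting to the event that exactly one $X_{k,i}$ exceeds 2 gives

$$1\ge\mathrm EX_k\ge\frac12\sum_i\mathrm E\big[X_{k,i}1_{X_{k,i}>2}\big].$$

Replacing the $i$th point by an independent copy changes $n_k$ by at most one, and the new value is independent of $X_{k,i}$. Hence

$$\mathrm E[n_k^2X_k]\le2\,\mathrm En_k^2+\mathrm E(1+n_k)^2\sum_i\mathrm E\big[X_{k,i}1_{X_{k,i}>2}\big]\le C.$$

With probability at least $\frac34$, we therefore have $\sum_kn_k^2X_k\le Cp$.

For an ensemble, let $u_i=y_if(x_i)/\rho$. Let $\tilde u$ be obtained from $u$ by setting the contribution of each family $k$ to zero on $I_k$. Using $\min(1,t)\le\sqrt t$ and Cauchy–Schwarz, on the above event,

$$\sum_i|\varphi(u_i)-\varphi(\tilde u_i)|\le\sum_kn_k\sqrt{ma_kr_kX_k}\le C\sqrt{mBp}.$$

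Conditionally on $S$, apply Lemma 7 to these $p$ truncated sets, with $\ell_\omega=0$, $\gamma=1$ and confidence parameter $\frac14$. Their complexities are at most $4mr_k$, and their radii are at most $4\sqrt2\,mr_k$ by (F4). So $a$ is $d$-admissible for $d=\min(p,1+\lfloor8mB^2\rfloor)$.

Let $\Psi(B)=C\big[\psi(B)+\sqrt{Bp/m}+\sqrt{\log(ep)/m}\big]$, with $C$ large enough. By (7), the variable

$$Y=\sup_{f,\rho}\Big[\sum_i\sigma_i\varphi(u_i)-m\Psi(B)\Big]$$

is nonpositive with probability at least $\frac12$.

The penalty $\Psi(B)$ does not depend on $S$. Thus (F3), applied to the triples $(x_i,y_i,\sigma_i)$, gives $\operatorname{Var}Y\le m$, and so $\mathrm EY\le\sqrt{2m}$. Standard symmetrization yields

$$\mathrm E\sup_{f,\rho}\big[\Delta(f,\rho)-2\Psi(B)\big]\le\frac2m\mathrm EY\le2\sqrt{2/m}.$$

Applying (F3) to this supremum completes the proof. ∎

## C. Proof of Theorem 4

Unused families are taken to be $\{0\}$. Except in (d), we take $\rho=1$. Dividing $f$ and $\rho$ by $\sum_t\alpha_t$ makes a nonempty ensemble convex without changing any of the quantities involved.

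**Part (b).** Let $\ell=1+\lfloor\log_2(p/j)\rfloor$ and $n=j\ell$, so that $n\ge L(j)/2$. Let $x$ be uniform on $j$ blocks of $\ell$ points, with an independent uniform label. For each block, and each sign pattern $h$ on it taken up to a global sign, include the family $\{\pm h\}$, where $h=0$ off the block. This uses $j2^{\ell-1}\le p$ families.

Let $W_x$ be the sum of the labels observed at $x$. Let $f(x)=2\operatorname{sgn}(W_x)$, with $\operatorname{sgn}(0)=1$. This ensemble uses one family per block. If block $k$ receives $m_k$ points, then $\widehat B\le\frac2m\sum_k\sqrt{m_k}\le2\sqrt{j/m}$. Likewise, $B\le2\sqrt{j/m}$.

The gap $R(f)-\widehat R_{S,1}(f)$ equals $\frac1{2m}\sum_x|W_x|$. With $\mu=m/n$, we have $\mathrm EW_x^2=\mu$ and $\mathrm EW_x^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathrm E|W_x|\ge\mu/\sqrt{1+3\mu}$. The expected gap is therefore at least $\frac14\min(1,\sqrt{n/m})$.

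**Part (c).** Let $\ell=\lfloor\log_2(1+\frac{p-1}{j-1})\rfloor\ge1$, so that $(j-1)\ell\ge L(j)/6$. Take $n=\min(2m,(j-1)\ell)$ points of mass $\frac1{2m}$, divided into at most $j-1$ blocks of at most $\ell$ points. Put the remaining mass on one more point, and let $y=1$.

The families are $\{\pm1\}$ and the sets $\{\pm1_A\}$, for $A$ a nonempty subset of a block. There are at most $1+(j-1)(2^\ell-1)\le p$ of them.

Let $A_S$ be the set of block points absent from $S$, and let $f=2-2\cdot1_{A_S}$. Besides the constants, $f$ uses at most $j-1$ families, all of which vanish on $S$. Hence $\widehat B\le2/\sqrt m$, $d=1$ and $\widehat R_{S,1}(f)=0$. Each block point is absent with probability at least $\frac12$, so $\mathrm ER(f)\ge n/(4m)$.

**Part (d).** Let $x$ be uniform on $[0,1]$ and $y=1$. Let $H_1=\{\pm1\}$, and let $H_2$ consist of the $\{\pm1\}$-valued functions that are constant outside a finite set. Take $f=(1+h)/2$, where $h=1$ exactly on $S$.

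For $\rho<1$, the gap equals 1 and $\widehat B\le(1+m^{-1/2})/(2\rho)$. With $\tau_k=1$, the other terms of Theorem 1 tend to zero as $m\to\infty$. Letting $\rho\to1$ proves the claim.

**Part (a).** The upper bounds follow by integrating Corollary 2(b) and Theorem 3 over $\delta$, since $\sqrt{\log(ep)/m}\le C\psi(m^{-1/2})\le C\psi(b)$. For the lower bounds, it suffices to treat each term separately.

*The term $b$.* Use the distribution of part (d) and the single family $\{\pm1_A:|A|\le n\}$, where $n=\lfloor mb/2\rfloor\ge1$. Take $f=2\cdot1_A$ for a set $A$ of $n$ sample points. Then $B,\widehat B\le b$, and the gap is $n/m\ge b/4$.

*The term $\psi(b)$.* If $mb^2>4p$, then $\psi(b)\le2b$ and the previous instance suffices. Otherwise, apply part (b) with $j=\lfloor mb^2/4\rfloor\in[p]$, for which $L(j)\ge cm\psi(b)^2$.

*The term $p/m$ in $\widehat\Gamma$.* Apply part (c) with $j=p$.

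*The term $\sqrt{bp/m}$ in $\Gamma$.* We may assume $b\le p/m$, since otherwise this term is at most $b$. Take $p$ points, each of mass

$$\nu=\min\Big(\frac1p,\ \frac12\sqrt{\frac b{pm}}\Big)\le\frac1{2m}.$$

Put the remaining mass elsewhere, and let $y=1$. The families $H_k=\{\pm1_{\{k\}}\}$ satisfy $\mathfrak R_m(H_k)\le\nu$.

Let $\mu=pm\nu$ and $t=\lceil\mu\rceil$. Let $W$ be the number of these $p$ points that occur in $S$, and let $f$ be twice the indicator of $\min(W,t)$ of them. Then $B\le2\nu(\mu+1)\le b/2+1/m\le b$. The gap is at least

$$\min(W,t)\Big(\frac1m-\nu\Big)\ge\frac{\min(W,t)}{2m}.$$

Now $\mathrm EW=p(1-(1-\nu)^m)\ge\frac34\mu$. Also $\mathrm EW^2\le\mu+\mu^2$, because $W$ is at most a binomial variable of mean $\mu$. From $\min(W,t)\ge W-W^2/(4t)$, we get $\mathrm E\min(W,t)\ge\mu/4$. The expected gap is thus at least $p\nu/8\ge\frac1{16}\min(1,\sqrt{bp/m})$. ∎
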